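\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\fro{\mathrm{F}}
\def\ii{\mathrm{i}}
\def\sepa{\mathrm{sep}}
\def\PP{{\mathcal P}}
\DeclareMathOperator{\cau}{\tt Cauchy}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Hardness and approximation of the nearest Cauchy matrix in the Frobenius norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How close can an efficient algorithm come to the best least squares fit of a matrix by a Cauchy matrix? Liesen and Luce, and later Boito, Fasino and Meini, replace this nonlinear problem by linear ones. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains the optimal Frobenius error within a constant factor, whether the Cauchy points are real or complex. For complex points and $n\times n$ matrices, even a factor $c\sqrt{\log n}$ is excluded, for some $c>0$. Both results persist for matrices at relative distance less than $n^{-1/3}$ from a Cauchy matrix. By contrast, when the two sets of points are required to be real and to lie in disjoint intervals, we give a polynomial-time algorithm that attains the optimal error within a factor $\sqrt3$, up to an arbitrarily small additive tolerance.
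\end{abstract}

\end{frontmatter}

\section{Introduction}

A Cauchy matrix has entries $1/(x_i-y_j)$, where the numbers $x_i$ and $y_j$ are called its Cauchy points. Such matrices arise from rational interpolation and potential theory, and their displacement structure leads to fast algorithms for products and linear systems \cite{KS}. These algorithms take the points as input. When only perturbed entries are available, the points must first be fitted to the data.

This work concerns the least squares form of that task, namely
\begin{equation}\label{eq:problem}
   \inf_{x,y}\ \sum_{i,j=1}^n\Big|A_{ij}-\frac1{x_i-y_j}\Big|^2 .
\end{equation}
Liesen and Luce \cite{LL} single out this nonlinear problem as the one that should ideally be solved. They treat instead the linear problem of fitting $x_i-y_j$ to $1/A_{ij}$. Boito, Fasino and Meini \cite{BFM} place the methods of \cite{LL} in a family of projection algorithms. They also propose to minimize the displacement residual $\sum_{i,j}(A_{ij}(x_i-y_j)-1)^2$, which in their experiments often reduces the error in \eqref{eq:problem} by orders of magnitude. The available bounds for these methods involve entrywise relative residuals or the geometry of the points. They leave open whether a better linearization, or any other efficient method, always comes within a fixed factor of the optimum. Equivalently, one may ask whether a Cauchy matrix can be recovered efficiently with a Frobenius error proportional to that of the data.

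Problem \eqref{eq:problem} is a matrix nearness problem; see \cite{NP} for a recent survey and \cite{CFP} for the structured low-rank case. Some problems of this kind are known to be NP-hard, for instance rank-one approximation in the maximum norm \cite{GS}. There is also a resemblance to the fitting of points to noisy distances, whose approximability is studied in \cite{DHKLU,HIL}. A distinctive feature of \eqref{eq:problem} is that each term stays bounded when two points move apart and blows up when they meet. We are not aware of a published complexity result or approximation ratio for it.

We answer the question above in the negative, assuming $\mathrm P\ne\mathrm{NP}$. Section~\ref{sec:prelim} provides the main tool, a rigidity property of equispaced interlaced points. Section~\ref{sec:complex} proves that, for complex points, no polynomial-time algorithm approximates the optimal Frobenius error within a factor $c\sqrt{\log n}$, where $c>0$ is an absolute constant (Theorem~\ref{thm:complex}). Section~\ref{sec:real} treats real points, which require a different construction. There we exclude every constant factor, and also the factor $(\log n)^\gamma$ for $\gamma<1/4$ unless NP has quasi-polynomial-time algorithms (Theorem~\ref{thm:real}). These bounds hold even if the relative perturbation is less than $n^{-1/3}$.

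Section~\ref{sec:separated} gives a positive answer for real points with $x$ and $y$ in disjoint intervals. This class contains the Hilbert matrix and the electrostatic model considered in \cite{BFM}. For an arbitrary real matrix with rational entries, we approximate the best fit in this class within a factor $\sqrt3$, plus a prescribed tolerance, in polynomial time (Theorem~\ref{thm:sep}). Two combinatorial lemmas of a standard kind are proved in the Appendix.

\subsection{Notation}

The Frobenius norm is $\|A\|_\fro=(\sum_{i,j}|A_{ij}|^2)^{1/2}$. The imaginary unit is $\ii$, and $\log$ is the natural logarithm. The constants implied by $O(\cdot)$ are absolute. For real vectors, $z\vee z'$ and $z\wedge z'$ denote the entrywise maximum and minimum. Inputs and outputs of algorithms have rational real and imaginary parts, and running times refer to the bit length $m$ of the input. Quasi-polynomial time means time $\exp((\log m)^{O(1)})$.

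\section{Preliminaries on nearest Cauchy matrices and interlaced points}\label{sec:prelim}

As in \cite{BFM}, two vectors $x,y$ are \emph{Cauchy points} if $x_i\ne y_j$ for all $i,j$, and $\cau(x,y)$ is the matrix with entries $1/(x_i-y_j)$. For $\mathbb K\in\{\R,\CC\}$ and a matrix $A$ over $\mathbb K$, let
$$
   \delta_{\mathbb K}(A)=\inf\|A-\cau(x,y)\|_\fro ,
$$
where the infimum is over Cauchy points with entries in $\mathbb K$. It need not be attained, as $A=O$ shows. We therefore say that an algorithm has \emph{ratio} $\rho(n)$ over $\mathbb K$ if, given $A\in\mathbb K^{n\times n}$ with $n$ sufficiently large and a tolerance $\eta>0$, it returns Cauchy points in $\mathbb K^n$ such that
$$
   \|A-\cau(x,y)\|_\fro\le\rho(n)\,\delta_{\mathbb K}(A)+\eta .
$$
Our lower bounds only use $\eta=1$. We call $A$ \emph{nearly Cauchy} if $\delta_{\mathbb K}(A)<n^{-1/3}\|A\|_\fro$.

Bordering a matrix with zero rows or columns does not change $\delta_{\mathbb K}$. Indeed, submatrices of Cauchy matrices are Cauchy, and the additional points can be sent far from all the others. Hence we may construct rectangular matrices and make them square afterwards.

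We describe our matrices as follows. Rows and columns are called \emph{nodes}, of row type and of column type. Each node $p$ has a \emph{nominal position} $\pi_p\in\mathbb Z+\ii\mathbb Z$. A \emph{cluster} is a set of nodes with the same type and nominal position. A \emph{pair} consists of a row node $p$ and a column node $q$. Every pair is declared either \emph{exact}, in which case $A_{pq}=1/(\pi_p-\pi_q)$, or \emph{erased}, in which case $A_{pq}=0$.

A choice of Cauchy points is called a \emph{placement}. It assigns to each node a point $z_p$, and hence a \emph{shift} $u_p=z_p-\pi_p$. The \emph{cost} of a pair is
$$
   \varphi_{pq}=\Big|A_{pq}-\frac1{z_p-z_q}\Big|^2 .
$$
The cost of the placement is the sum of these numbers, which is the squared Frobenius error.

\begin{lemma}\label{lem:pair}
For an exact pair, let $d=|\pi_p-\pi_q|$ and $\Delta=|u_p-u_q|$. Then $\varphi_{pq}\ge\min(\Delta,d)^2/(4d^4)$. Moreover, if $\Delta\le d/2$ then $\varphi_{pq}\le4\Delta^2/d^4$.
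\end{lemma}

\begin{proof}
We have $\varphi_{pq}=\Delta^2/(d^2|z_p-z_q|^2)$ and $d-\Delta\le|z_p-z_q|\le2\max(\Delta,d)$.
\end{proof}

Our building block is, up to scaling, the interlaced configuration used in the experiments of \cite{BFM}. A \emph{chain} is a sequence of nodes of alternating types such that the nominal positions increase by $1$ at every step, or by $\ii$ at every step, and all pairs within the sequence are exact. Tearing a chain apart has a cost of logarithmic order, for the same reason that a step function does not belong to the Sobolev space $H^{1/2}$. To use this fact for arbitrary placements, we pass to a subsample of the nodes.

Fix a family of disjoint chains and a placement. For an odd integer $s$, a \emph{skeleton of step $s$} is obtained by keeping, in each chain, the nodes whose index lies in one residue class modulo $s$. The class may depend on the chain. We use the following terms.
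\begin{itemize}
\item A \emph{link} consists of two consecutive skeleton nodes $p,q$ of a chain. It is an exact pair at nominal distance $s$.
\item A link is \emph{broken} if $|u_p-u_q|\ge s$. An unbroken link has $|z_p-z_q|<2s$.
\item The \emph{pieces} are the maximal sequences of skeleton nodes joined by unbroken links.
\item A \emph{collision} is a pair of skeleton nodes from different chains with $|z_p-z_q|\le4s$ and $|A_{pq}|\le1/(8s)$.
\end{itemize}

\begin{lemma}\label{lem:skeleton}
Suppose that the chains have $\Lambda$ nodes in total and the placement has cost at most $W$. Let $S\ge2$ be an integer, and give each chain node a weight $\omega_p\ge0$. Then there is a skeleton of step $s\le S$ such that
\begin{enumerate}
\item the number of broken links plus the number of collisions is at most $600\,W/\log S$;
\item $|u_p-u_q|\le\sqrt{12S\Lambda W}$ whenever $p$ and $q$ belong to the same piece;
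\item the total weight of the skeleton nodes is at most $(3/s)\sum_p\omega_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the sum of $1/s$ over the odd integers $1\le s\le S$, so that $H\ge\max(1,\frac12\log S)$. Choose the step $s$ with probability $1/(sH)$. Then choose the residue classes uniformly and independently. Let $Z_1$ be the sum of $\min(|u_p-u_q|/s,1)^2$ over all links, $Z_2$ the number of collisions, and $Z_3$ the total weight of the skeleton multiplied by $s$. Clearly $\mathbb EZ_3=\sum_p\omega_p$.

A pair at nominal distance $s\le S$ in a chain becomes a link with probability $1/(s^2H)$. By Lemma~\ref{lem:pair}, it then contributes at most $4s^2\varphi_{pq}$ to $Z_1$. Hence $\mathbb EZ_1\le4W/H$.

Next, consider a pair from different chains and let $r=|z_p-z_q|$. If it is a collision for some skeleton, then $|A_{pq}|\le1/(2r)$, so $\varphi_{pq}\ge1/(4r^2)$. The probability that it is a collision is thus at most
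$$
   \sum_{s\ge r/4}\frac1{s^3H}\le\frac{24}{r^2H}\le\frac{96\,\varphi_{pq}}H .
$$
Hence $\mathbb EZ_2\le96W/H$.

By Markov's inequality, some skeleton satisfies $Z_j\le3\,\mathbb EZ_j$ for $j=1,2,3$. This gives the third claim. The first follows because there are at most $Z_1$ broken links and $Z_1+Z_2\le300W/H$. Finally, a piece has at most $\Lambda/s$ links, all unbroken. By the Cauchy--Schwarz inequality, the sum of $|u_p-u_q|$ over them is at most $s\sqrt{(\Lambda/s)Z_1}\le\sqrt{12S\Lambda W}$.
\end{proof}

We also need to control nodes that sit close to a chain.

\begin{lemma}\label{lem:loose}
In the setting of Lemma~\ref{lem:skeleton}, consider a set of nodes outside the chains. Suppose that each of them, say $p$, forms an exact pair with a chosen skeleton node $p'$ at nominal distance at most $2S$. Call $p$ \emph{loose} if $|u_p-u_{p'}|\ge2S$. Then at most $16S^2W$ nodes are loose.
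\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair}, the pair of a loose node costs at least $1/(16S^2)$, and these pairs are distinct.
\end{proof}

\section{A lower bound for complex Cauchy points}\label{sec:complex}

In this section we prove the following result.

\begin{theorem}\label{thm:complex}
There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $c\sqrt{\log n}$ over $\CC$. This remains true if the guarantee is required only for nearly Cauchy matrices.
\end{theorem}

We reduce from the following problem; see \cite{Petrank}, and \cite{GuS} for explicit constants.

\begin{theorem}[Petrank]\label{thm:petrank}
There is $\varepsilon\in(0,1)$ such that it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\varepsilon$ of the edges monochromatic.
\end{theorem}

Let $G$ be a graph with $k$ edges and vertices $1,\dots,\nu$, none of them isolated, so that $\nu\le2k$. We assume that $k$ is large, and $o(\cdot)$ refers to $k\to\infty$. Set
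$$
   P=2k^{10},\quad R=P^6,\quad \ell=P^{16},\quad \sigma=P^{24},\quad D=P^{28},\quad M=P^{35}.
$$
Each vertex will be represented by a nearly rigid set of nodes, whose translation encodes a color. A monochromatic edge will force a chain to tear or two chains to cross.

\subsection{Colorings and crossing segments}

Introduce complex variables $w_0,w_1,\dots,w_\nu$. A \emph{test} is a tuple $(v,v',\alpha,\beta)$, where $v\ne v'$ are indices and $\alpha,\beta$ are integers in $[-R,R]$. With $w=w_v-w_{v'}$, the test is
\begin{align*}
   \text{\emph{passed}}&\quad\text{if }\ \re w\ge\alpha\ \text{ or }\ \im w\le\beta,\\
   \text{\emph{failed}}&\quad\text{if }\ \re w\le\alpha-2\ \text{ and }\ \im w\ge\beta+2 .
\end{align*}
It may be neither. Let $(m_0,\dots,m_4)=(-R,0,10,20,R)$. With each edge $\{v,v'\}$ we associate $17$ tests. One is $(v,v',10,-10)$, and the others are
\begin{equation}\label{eq:tests}
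   (a,0,m_{t+1},m_t),\qquad(0,a,-m_t,-m_{t+1}),
\end{equation}
for $a\in\{v,v'\}$ and $t=0,1,2,3$. Repeated tests are kept, so there are $17k$ in all.

\begin{lemma}\label{lem:tests}
If $G$ is $3$-colorable, then all tests are passed by some values with $\max|w_v-w_{v'}|\le30$. Conversely, if values with $\max|w_v-w_{v'}|\le R-2$ fail $f$ tests, then $G$ has a $3$-coloring with at most $f$ monochromatic edges.
\end{lemma}

\begin{proof}
Name the colors $0,10,20$. For the first claim, take $w_0=0$ and let $w_v$ be $1+\ii$ times the color of $v$ in a proper coloring.

For the second claim, give $v$ the color nearest to $\re(w_v-w_0)$. Consider an edge $\{v,v'\}$ with no failed test and an endpoint $a$. Let $\xi\le\zeta$ be the real and imaginary parts of $w_a-w_0$, sorted increasingly. Let $t$ be the largest index with $m_t+2\le\zeta$; it exists and is at most $3$. If $\xi\le m_{t+1}-2$, then one of the two tests \eqref{eq:tests} fails. Therefore
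$$
   m_{t+1}-2<\xi\le\zeta<m_{t+1}+2 ,
$$
and $t\ne3$ because $\xi\le R-2$. So both $\xi$ and $\zeta$ are within $2$ of the color of $a$. If $v$ and $v'$ had the same color, both parts of $w_v-w_{v'}$ would lie in $(-4,4)$, and the test $(v,v',10,-10)$ would fail.
\end{proof}

We now define the matrix $A$. Each node has an \emph{owner} in $\{0,\dots,\nu\}$.
\begin{itemize}
\item Each $v\in\{0,\dots,\nu\}$ owns a \emph{bar}. It consists of clusters of $M$ nodes at the positions
$$
   -(v+1)D+(2t+1)\sigma(1-\ii),\qquad 0\le t<90k^2P^4,
$$
of row type for even $t$ and of column type for odd $t$.
\item The $j$-th test $(v,v',\alpha,\beta)$, for $1\le j\le17k$, has the \emph{site} $c_j=10kDj(1-\ii)$ and two chains, called \emph{arms}. The vertical arm is owned by $v$ and the horizontal arm by $v'$. Their nominal positions are, respectively,
\begin{align*}
   &c_j+\ii t, && -(v+1)D\le t\le-(\beta+1)\ell,\\
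   &c_j+t', && -(v'+1)D\le t'\le(\alpha-1)\ell,
\end{align*}
with $t,t'$ integers.
\item Each arm has a \emph{foot}. This is a cluster of $M$ further nodes with the owner, type and nominal position of the first node of the arm.
\end{itemize}
A pair is erased if it has one node in each of the two arms of a test and its nominal distance is at most $60\ell$. All other pairs are exact.

We record three geometric facts.
\begin{enumerate}
\item[(a)] Each arm lies within distance $3kD$ of its site. So arms of different tests are at least $D$ apart.
\item[(b)] The clusters owned by $v$ lie on the line $\re z+\im z=-(v+1)D$. So clusters with different owners are at least $D/2$ apart. Each foot lies midway between two consecutive clusters of its owner's bar.
\item[(c)] Every cluster is at distance at least $\sigma$ from every arm, except that a foot touches its own arm. For feet this follows from (a) and the definition of the arms. For the other clusters, both coordinates are odd multiples of $\sigma$, whereas the constant coordinate of an arm is an even multiple.
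\end{enumerate}
In particular, the nodes of an exact pair have distinct nominal positions, so $A$ is well defined. There are $O(k^3P^4)$ clusters, and the arms have $\Lambda=O(k^2D)$ nodes. We border $A$ to the order $n=P^{40}$. The construction takes time polynomial in $k$.

\subsection{Estimating the distance}

\begin{proposition}\label{prop:cyes}
If $G$ is $3$-colorable, then $\delta_\CC(A)^2=O(k)$.
\end{proposition}

\begin{proof}
Take the values from the first part of Lemma~\ref{lem:tests}, and give the shift $\ell w_v$ to all nodes owned by $v$. Pairs with a single owner cost nothing. An exact pair with two owners has $\Delta\le30\ell$ and $d>60\ell$. Its nodes are therefore placed at distinct points, and it costs $O(\ell^2/d^4)$ by Lemma~\ref{lem:pair}.

By (a)--(c), the total costs of the pairs between two clusters, between a cluster and an arm, and between arms of different tests are bounded by constant multiples of
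$$
   \frac{(k^3P^4M)^2\ell^2}{D^4}=\frac{k^6}{P^2},\qquad
   k^3P^4M\cdot\frac{k\ell^2}{\sigma^3}=\frac{k^4}P,\qquad
   \frac{(k^2D)^2\ell^2}{D^4}=\frac{k^4}{P^{24}},
$$
respectively. The second bound uses $\sum_{t\in\mathbb Z}(\sigma^2+t^2)^{-2}=O(\sigma^{-3})$. All three quantities are $o(1)$.

It remains to consider the two arms of one test. The nominal differences $\ii t-t'$ are distinct Gaussian integers. Hence the exact pairs cost $O(\ell^2\sum_{|\zeta|>60\ell}|\zeta|^{-4})=O(1)$, and there are $O(\ell^2)$ erased pairs. After the shifts, the differences become $\ii t-t'+\ell(w_v-w_{v'})$. Since the test is passed, they have real part at least $\ell$ or imaginary part at most $-\ell$. So each erased pair costs at most $\ell^{-2}$, and each test contributes $O(1)$.
\end{proof}

\begin{proposition}\label{prop:cno}
If every $3$-coloring of $G$ has at least $\varepsilon k$ monochromatic edges, then $\delta_\CC(A)^2\ge\varepsilon k(\log P)/1000$.
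\end{proposition}

\begin{proof}
Suppose that a placement has cost at most $W=\varepsilon k(\log P)/1000$, and note that $W\le k^2$. Apply Lemma~\ref{lem:skeleton} to the arms, with $S=P$ and zero weights. We get a skeleton with at most $0.6\,\varepsilon k$ broken links and collisions. Within each piece, the shifts differ by $O(k^2P^{29/2})=o(\ell)$.

We first show that the bars are nearly rigid. Every node of a foot forms an exact pair with one of the first two skeleton nodes of its arm. By Lemma~\ref{lem:loose}, at most $16P^2W<M/2$ foot nodes are loose. Choose a representative in each cluster, uniformly and independently. With probability greater than $1/2$, no representative is loose. The expected total cost of the pairs of representatives is at most $W/M^2$. So we can fix a choice with no loose representative for which that cost is at most $2W/M^2$.

For a pair of representatives with $d\le3kD$, Lemma~\ref{lem:pair} gives $\min(\Delta,d)\le3kd^2/M<d$. The minimum is therefore $\Delta$. Summing over all such pairs, we obtain
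\begin{equation}\label{eq:reps}
   \sum\Delta^2/d^4\le8k^2/M^2 .
\end{equation}
Let $\ell w_v$ be the shift of the first representative on the bar of $v$. By (b), this node is joined to any other representative owned by $v$ through a path of $O(k^2P^4)$ pairs with $d\le3\sigma$. By \eqref{eq:reps} and the Cauchy--Schwarz inequality, the two shifts differ by
$$
   O(kP^2\cdot k\sigma^2/M)=O(k^2P^{15})=o(\ell).
$$
Since the representatives of the feet are not loose, we conclude that
\begin{equation}\label{eq:arm}
   |u_p-\ell w_v|\le\ell/3
\end{equation}
for every skeleton node $p$ of an arm that is owned by $v$ and has no broken link.

The first representative of one bar and the second of another form a pair with $d\le3kD$. By \eqref{eq:reps}, their shifts differ by $O(k^3D^2/M)=O(k^3P^{21})=o(R\ell)$. Hence $|w_v-w_{v'}|\le R-2$ for all $v,v'$. By Lemma~\ref{lem:tests}, at least $\varepsilon k$ tests fail.

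Consider a failed test $(v,v',\alpha,\beta)$, with site $c_j$, whose arms have no broken link. Let $w=w_v-w_{v'}$ and move the origin to $c_j+\ell w_{v'}$. For each arm, join the placed skeleton nodes by a polygonal line. By \eqref{eq:arm}, the line of the horizontal arm stays in the strip $|\im z|\le\ell/3$. Its real part starts below $-D/2$ and ends above
$$
   (\alpha-1)\ell-S-\ell/3>\ell\re w+\ell/3 .
$$
The line of the vertical arm stays in the strip $|\re z-\ell\re w|\le\ell/3$. Its imaginary part starts below $-D/2$ and ends above
$$
   \ell\im w-(\beta+1)\ell-S-\ell/3>\ell/3 .
$$
The two strips intersect in a square. Since $\ell|w|\le R\ell=o(D)$, the first line crosses this square from left to right and the second from bottom to top. Hence they meet.

The two links through a meeting point have placed length less than $2s$. So the row node of one and the column node of the other are placed within $4s$ of each other. The corresponding entry of $A$ has modulus at most $1/(60\ell)\le1/(8s)$, and this pair is a collision.

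Thus every failed test has a broken link or a collision in its own arms. This gives at least $\varepsilon k$ of them, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Since $n=P^{40}$, the two cases of Theorem~\ref{thm:petrank} give $\delta_\CC(A)\le c_1\sqrt k$ and $\delta_\CC(A)\ge c_2\sqrt{k\log n}$, for absolute constants $c_1,c_2>0$. A foot and the second node of its arm give $M$ entries of modulus one. So in the first case $\delta_\CC(A)^2/\|A\|_\fro^2\le P^{-34}<n^{-2/3}$, and $A$ is nearly Cauchy.

Let $c=c_2/(2c_1)$. Run an algorithm with ratio $c\sqrt{\log n}$ on $A$, with $\eta=1$, and stop it if it exceeds its time bound. It returns Cauchy points with error less than $c_2\sqrt{k\log n}$ in the first case, and it cannot do so in the second. Evaluating the error distinguishes the two cases in polynomial time.
\end{proof}

\section{A lower bound for real Cauchy points}\label{sec:real}

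The previous construction routes arms across bars, which is impossible on a line. For real points we use a different obstruction: chains on a line cannot overlap, so they must be arranged in some order, and a good order is hard to find.

\begin{theorem}\label{thm:real}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant ratio over $\R$. Unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time, none has ratio $(\log n)^\gamma$ for a constant $\gamma\in(0,1/4)$. Both statements remain true if the guarantee is required only for nearly Cauchy matrices.
\end{theorem}

Given an ordering of the vertices of a directed graph, a \emph{defect} occurs when a vertex $v$ is immediately followed by a vertex $v'$ and $v\to v'$ is not an arc. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:ham}
There is $\varepsilon\in(0,1)$ such that, for directed graphs with $k$ vertices and in-degrees at most $3$, it is NP-hard to distinguish those having a Hamiltonian path from those in which every ordering has at least $\varepsilon k$ defects.
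\end{lemma}

\begin{lemma}\label{lem:code}
Let $G$ be a directed graph with $k\ge2$ vertices and in-degrees at most $3$. Let $h=\lceil\log_2k\rceil$ and $T=2^{12}h$. One can compute in polynomial time sets $X_v,Y_v\subseteq\{1,\dots,T\}$ such that $X_v\cap Y_{v'}=\emptyset$ if $v\to v'$ is an arc, and $|X_v\cap Y_{v'}|\ge h/2$ otherwise.
\end{lemma}

\subsection{Orderings and packed chains}

Fix a graph on the vertices $1,\dots,k$ and sets as in Lemma~\ref{lem:code}. Let $K\ge4$ be an even integer, which will determine the gap. We assume that $k$ exceeds an absolute constant. Set
$$
   Q=K^{2T},\quad S=Q^{K^2},\quad L=S^4,\quad g=L/Q,\quad B=Q^6L,\quad N=Q^{23}L .
$$
Furthermore, let $t_r=L/K^r$ for $1\le r\le T$, and $e_v=vg+(v-1)L$ for $1\le v\le k+1$. All these numbers are even integers, and
\begin{equation}\label{eq:sizes}
   \sqrt Q\ge K^2k^{100},\qquad S\ge Q^{16},\qquad g\sqrt Q\le t_r\le L/4,\qquad e_{k+1}\le2kL .
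\end{equation}
The real matrix $A$ has the following nodes. In every chain, the row nodes are those at even positions.
\begin{itemize}
\item There are two chains, called \emph{guards}, on the integers of $[-B,0]$ and of $[e_{k+1},e_{k+1}+B]$.
\item Each vertex $v$ has a \emph{block}. It contains a chain on the integers of $[e_v,e_v+L]$. For each $r\in X_v$, it contains a cluster of $Kt_r$ further row nodes at $e_v+L-t_r$. For each $r\in Y_v$, it contains a cluster of $Kt_r$ further column nodes at $e_v+t_r+1$. We call $r$ the \emph{level} of these clusters.
\item There are $N$ column nodes at $-2B$, called \emph{anchors}.
\end{itemize}
A pair is exact if it lies within one guard, lies within one block, or contains an anchor. All other pairs are erased. We border $A$ to the order $n=Q^{24}L$.

The anchors are too weak to prevent a permutation of the blocks, but strong enough to keep the blocks between the guards. Two neighboring blocks then repel each other strongly if they have facing clusters of equal level.

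\subsection{Estimating the distance}

\begin{proposition}\label{prop:ryes}
If $G$ has a Hamiltonian path, then $\delta_\R(A)^2=O(khK)$.
\end{proposition}

\begin{proof}
Translate the block of the $j$-th vertex of the path onto $[e_j,e_j+L]$, and leave the guards and anchors at their nominal positions. The shifts are even, so this is a valid placement. Pairs within a block or a guard cost nothing.

The clusters of one type in a block have at most $KL/(K-1)\le4L/3$ nodes. So at most $2kL$ row nodes are moved, each by at most $2kL$. By Lemma~\ref{lem:pair}, the pairs containing an anchor cost at most
$$
   N\cdot2kL\cdot4(2kL)^2/B^4=32k^3/Q\le1 .
$$
An erased pair costs the inverse square of its placed distance. We consider three kinds.

\emph{Two chain nodes.} The pairs between a chain and all chains to its right cost at most
$$
   \sum_{a=0}^B\sum_{j\ge a+g}\frac1{j^2}\le\sum_{a=0}^B\frac2{a+g}=O(\log Q)=O(h\log K).
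$$

\emph{A cluster node and a chain node.} A cluster of level $r$ is at distance at least $t_r$ from both ends of its block. Its pairs with the other chains cost at most $2Kt_r\sum_{j\ge t_r}j^{-2}\le4K$. There are at most $2kT$ such clusters.

\emph{Two cluster nodes.} Consider the row clusters of the $j$-th block and the column clusters of the $j'$-th block along the path. If $j'=j+1$, their levels $r,r'$ are distinct by Lemma~\ref{lem:code}. Two such clusters cost at most
$$
   K^2t_rt_{r'}/(t_r+t_{r'})^2\le K^{2-|r-r'|},
$$
and the sum over $r\ne r'$ is $O(hK)$. If $j'\notin\{j,j+1\}$, all distances are at least $|j-j'|L/2$, and the total cost is at most $16/|j-j'|^2$.

Summing these bounds proves the claim.
\end{proof}

\begin{proposition}\label{prop:rno}
If every ordering of $G$ has at least $\varepsilon k$ defects, then $\delta_\R(A)^2\ge\varepsilon khK^2/200$.
\end{proposition}

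\begin{proof}
Suppose that a real placement has cost at most $W=\varepsilon khK^2/200$. By \eqref{eq:sizes}, $W\le\sqrt Q$. We construct an ordering with fewer than $\varepsilon k$ defects.

\emph{Step 1: bounding the shifts.} For some anchor, the pairs containing it cost at most $W/N$ in total. Translate the placement so that this anchor has shift zero. The chain nodes are at nominal distance between $B$ and $4B$ from it. Set $\omega_p=\min(|u_p|,B)^2$ for the row nodes of the chains, and $\omega_p=0$ for their column nodes. Lemma~\ref{lem:pair} gives
$$
   \sum_p\omega_p\le4(4B)^4W/N=1024\,WQL^3\le Q^2L^3/3 .
$$
Take a skeleton from Lemma~\ref{lem:skeleton} with these weights. Since $\log S\ge2^{13}hK^2$, the number $b$ of broken links satisfies
\begin{equation}\label{eq:b}
   b\le W/(hK^2)=\varepsilon k/200 .
\end{equation}
There are $k+2+b\le3k$ pieces. As $\Lambda\le4B$, the shifts within a piece differ by at most $\sqrt{48SBW}\le\sqrt{Q^7SL}\le g$. Note also that $g\ge4S$.

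The \emph{span} of a piece $\PP$ is the smallest interval $[a,a']$ containing its nominal positions. Distinct pieces have disjoint spans. Let $\lambda=a'-a$, and call the piece \emph{long} if $\lambda\ge10g$. A long piece has at least $\lambda/(2s)$ row nodes. Let $\tau_\PP$ be a shift of least modulus among them. The third part of Lemma~\ref{lem:skeleton} gives $\lambda\min(|\tau_\PP|,B)^2\le2Q^2L^3$. Therefore
\begin{equation}\label{eq:tau}
   |\tau_\PP|\le Q^2L,\qquad\text{and}\qquad|\tau_\PP|\le g\ \text{ if }\lambda\ge Q^5L .
\end{equation}
Define the \emph{core} of a long piece as the interval $[a+\tau_\PP+3g,\ a'+\tau_\PP-3g]$.

\emph{Step 2: the cores are disjoint.} Suppose that $\xi$ belongs to the cores of two distinct pieces $\PP$ and $\PP'$. At least $g/(4s)$ row nodes $p$ of $\PP$ satisfy $|\pi_p+\tau_\PP-\xi|\le g/2$. For each of them, $|z_p-\xi|\le3g/2$.

The first column node of $\PP'$ is placed to the left of $\xi-3g/2$, and the last one to the right of $\xi+3g/2$. Successive column nodes of $\PP'$ are placed less than $4s$ apart. So for each such $p$ there is a column node $q$ of $\PP'$ with $|z_p-z_q|\le2s$.

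Now $\pi_p$ is at distance more than $g$ from the ends of the span of $\PP$, and $\pi_q$ is outside that span. Thus $|A_{pq}|\le1/g\le1/(4s)$, whether the pair is exact or erased, and $\varphi_{pq}\ge1/(16s^2)$. These pairs together cost at least $g/(64S^3)=S/(64Q)>W$, which is impossible.

\emph{Step 3: the cores leave little free space.} Each guard has at most $b+1$ pieces, with spans of total length at least $B-(b+2)s$. So the left and right guards contain pieces $\PP_-$ and $\PP_+$ with $\lambda\ge Q^5L$. Let $\Gamma$ be the distance between their spans. By \eqref{eq:tau}, the interval $J$ between their cores has length at most $\Gamma+8g$.

Consider a long piece whose span lies between those of $\PP_-$ and $\PP_+$. Its shift is at most $Q^2L$, which is too small to carry any point of its core beyond the outer end of either of their cores. By Step 2, its core lies in $J$.

The gap between two consecutive spans is at most $g+2s\le2g$. Replacing a long span by its core, or discarding a span that is not long, loses a length of at most $10g$. Since there are at most $3k$ pieces, the cores in $J$ have total length at least $\Gamma-36kg$. Hence any two consecutive cores in $J$ are at most $40kg$ apart.

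\emph{Step 4: counting the defects.} Call a block \emph{intact} if its chain has no broken link. Its skeleton is then a single long piece, whose core lies in $J$. Suppose that the core of an intact block $v$ is followed by that of an intact block $v'$, with no core in between. Let $r\in X_v\cap Y_{v'}$.

Every cluster node of a block forms an exact pair with a skeleton node of that block at nominal distance at most $2s$. By Lemma~\ref{lem:loose}, at most $16S^2W\le t_r/2$ cluster nodes are loose. In an intact block, the remaining ones have shifts within $2g$ of the value $\tau_\PP$ of its piece. So at least half of the row cluster of level $r$ in block $v$ is placed within $t_r+6g$ of the right end of its core. Likewise, at least half of the column cluster of level $r$ in block $v'$ is placed within $t_r+7g$ of the left end of its core.

By \eqref{eq:sizes}, the distances between these two sets are at most $2t_r+13g+40kg\le3t_r$. Their pairs are erased, so they cost at least
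$$
   (Kt_r/2)^2/(3t_r)^2=K^2/36 .
$$
If $v\to v'$ is not an arc, there are at least $h/2$ such levels, for a cost of at least $hK^2/72$. Different choices of $(v,v')$ involve different entries of $A$. So this happens at most $72W/(hK^2)$ times.

Now list the intact blocks in the order of their cores, and append the other blocks. The appended blocks create at most $b$ defects. At most $2b+2$ pieces are not intact blocks, so consecutive intact blocks have another core between them at most $2b+2$ times. By \eqref{eq:b}, the number of defects is at most
$$
   3b+2+\frac{72W}{hK^2}\le\frac{75}{200}\,\varepsilon k+2<\varepsilon k ,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
In the two cases of Lemma~\ref{lem:ham}, the bounds on $\delta_\R(A)$ from Propositions~\ref{prop:ryes} and~\ref{prop:rno} differ by a factor $c_3\sqrt K$, with an absolute constant $c_3>0$. A guard gives $B$ entries of modulus one. So in the first case
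$$
   \delta_\R(A)^2/\|A\|_\fro^2\le Q/B=1/(Q^5L)<n^{-2/3},
$$
because $L\ge Q^{64}$, and $A$ is nearly Cauchy. As in the proof of Theorem~\ref{thm:complex}, an algorithm with ratio at most $c_3\sqrt K/2$ distinguishes the two cases.

The matrix is built in time polynomial in $n$, and
$$
   \log n=(4K^2+24)\log Q=O(K^2\log K\log k).
$$
For fixed $K$, the order $n$ is polynomial in $k$, which proves the first statement. For the second, take $K=2\lceil(\log k)^a\rceil$, where the integer $a$ is so large that $\gamma(2+1/a)<1/2$. Then $n$ is quasi-polynomial in $k$, and $(\log n)^\gamma=o(\sqrt K)$.
\end{proof}

The two lower bounds carry over to the recovery of a hidden Cauchy matrix.

\begin{corollary}\label{cor:recovery}
Suppose that a polynomial-time algorithm, given $A\in\mathbb K^{n\times n}$, returns the points of a Cauchy matrix $\widehat C$ over $\mathbb K$ such that
$$
   \|\widehat C-C\|_\fro\le\kappa(n)\|A-C\|_\fro
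$$
for every Cauchy matrix $C$ over $\mathbb K$ with $\|A-C\|_\fro<n^{-1/3}\|A\|_\fro$. If $\mathrm P\ne\mathrm{NP}$, then $\kappa$ is unbounded when $\mathbb K=\R$, and is not $o(\sqrt{\log n})$ when $\mathbb K=\CC$.
\end{corollary}

\begin{proof}
By the triangle inequality, the algorithm has ratio $\kappa(n)+1$ on nearly Cauchy matrices.
\end{proof}

\begin{remark}
The algorithms in \cite{BFM,LL} assume that $A$ has no zero entries. Replacing each zero in our matrices by $1/n$ changes every Frobenius error by at most $1$, so the lower bounds also hold under that assumption. They are asymptotic worst-case statements, and the matrices involved are very large. We do not prove matching upper bounds, and we leave open whether a polylogarithmic ratio is attainable over $\R$ or $\CC$.
\end{remark}

\section{A recovery method for separated Cauchy points}\label{sec:separated}

Call real Cauchy points \emph{separated} if $\min_ix_i>\max_jy_j$ or $\max_ix_i<\min_jy_j$. Equivalently, all entries of $\cau(x,y)$ have the same sign. For $A\in\R^{n\times n}$, let $\delta_\sepa(A)$ be the infimum of $\|A-\cau(x,y)\|_\fro$ over separated points. No assumption is made on the signs or magnitudes of the entries of $A$.

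\begin{theorem}\label{thm:sep}
Given $A\in\mathbb Q^{n\times n}$ and a rational $\eta\in(0,1]$, one can compute separated Cauchy points $x,y$ with
$$
   \|A-\cau(x,y)\|_\fro\le\sqrt3\,\delta_\sepa(A)+\eta
$$
in time polynomial in the bit lengths of $A$ and $\eta$.
\end{theorem}

Since $\cau(-x,-y)=-\cau(x,y)$, it suffices to fit both $A$ and $-A$ by positive Cauchy matrices. After a translation, their points satisfy $x_i>0>y_j$.

A convex function of $x_i-y_j$ cannot follow a term of \eqref{eq:problem} with $A_{ij}>0$ within a constant factor, since that term rises from zero and then stays bounded. We overcome this by truncating $x_i$ and $y_j$ separately, at a threshold that depends on the entry. The resulting function $F$ is \emph{submodular}, that is,
$$
   F(z\vee z')+F(z\wedge z')\le F(z)+F(z').
$$
The submodularity of convex functions of differences is classical \cite{Topkis}. A surrogate minimized by a minimum cut was used in a similar spirit for binary rank-one approximation in \cite{SJY}.

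For $t>0$, let $\psi(t)=(1-1/t)^2$. Since $\psi''(t)=2(3-2t)/t^4$, this function is convex up to $t=3/2$ and concave afterwards. Continuing it along its tangent at $3/2$ gives the convex function
$$
   \chi(t)=\begin{cases}\psi(t),&0<t\le3/2,\\ (8t-9)/27,&t\ge3/2.\end{cases}
$$
For $\alpha\in\R$ and $a,b>0$, define
$$
   f_\alpha(a,b)=\begin{cases}
   \alpha^2\chi\big(\min(\alpha a,\tfrac92)+\min(\alpha b,\tfrac92)\big),&\alpha>0,\\[2pt]
   \big(\alpha-1/(a+b)\big)^2,&\alpha\le0,\end{cases}
$$
and let $F(x,y)=\sum_{i,j}f_{A_{ij}}(x_i,-y_j)$.

\begin{lemma}\label{lem:surrogate}
On the set where $x_i>0>y_j$ for all $i,j$, the function $F$ is submodular and
$$
   \|A-\cau(x,y)\|_\fro^2\le F(x,y)\le3\,\|A-\cau(x,y)\|_\fro^2 .
$$
\end{lemma}

\begin{proof}
We prove the inequalities term by term. Only $\alpha>0$ needs attention, and by scaling we may take $\alpha=1$. Let $t=\min(a,\frac92)+\min(b,\frac92)$, so that $t\le\min(9,a+b)$. We must show that
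$$
   \psi(a+b)\le\chi(t)\le3\psi(a+b).
$$
On $[3/2,9]$, the concavity of $\psi$ gives $\psi\le\chi$. The function $3\psi-\chi$ is also concave there, with values $2/9$ and $1/27$ at the endpoints. Hence $\psi\le\chi\le3\psi$ on $(0,9]$, which settles the case $t=a+b$. Otherwise $t\ge9/2$. As $\psi$ is increasing and less than $1$ on $[1,\infty)$, we get
$$
   \psi(a+b)\le1=\chi(9/2)\le\chi(t)\le3\psi(t)\le3\psi(a+b).
$$

Each term of $F$ has the form $\phi(\mu_1(x_i)-\mu_2(y_j))$, with $\phi$ convex on $(0,\infty)$ and $\mu_1>0>\mu_2$ nondecreasing. Consider two points $(x_i,y_j)$ and $(x_i',y_j')$. If they are comparable, the submodular inequality for this term is an equality. Otherwise, passing to their maximum and minimum replaces the two arguments of $\phi$ by two numbers that lie between them and have the same sum. By convexity, the sum of the values does not increase.
\end{proof}

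\subsection{Minimizing the surrogate function}

We use two known results on functions with rational values that can be evaluated in polynomial time.
\begin{enumerate}
\item[(A)] A sum of convex functions of single variables can be minimized exactly over the integer points of a bounded polyhedron with a totally unimodular constraint matrix and integer right-hand side. The time is polynomial in the bit length of the constraints \cite{HS}.
\item[(B)] A submodular function on $\{1,\dots,J\}^m$ can be minimized exactly in polynomial time, with a number of evaluations polynomial in $m$ and $J$. This is submodular minimization over a ring family on $m(J-1)$ elements \cite{GLS,Schrijver}.
\end{enumerate}
We apply (B) to select a box on which $F$ is convex, and (A) inside each box.

Let $\eta'=\eta/6$, and set
$$
   \lambda=\frac1{2\lceil2\|A\|_\fro+1\rceil},\qquad U=\lceil n/\eta'\rceil .
$$
Let $\lambda=\theta_0<\theta_1<\dots<\theta_J=U$ consist of $\lambda$, $U$, and the numbers $9/(2A_{ij})$, with $A_{ij}>0$, that lie between them. Thus $J\le n^2+1$. Choose an integer $q\ge n/(\lambda^2\eta')$ of polynomial bit length such that all $q\theta_t$ are integers. Let $\mathcal G$ be the set of points of $[\lambda,U]^n\times[-U,-\lambda]^n$ whose coordinates are multiples of $1/q$.

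\begin{lemma}\label{lem:grid}
Let $\delta_+$ be the distance from $A$ to the positive Cauchy matrices. Some $(x,y)\in\mathcal G$ satisfies $\|A-\cau(x,y)\|_\fro\le\delta_++3\eta'$.
\end{lemma}

\begin{proof}
Take a positive Cauchy matrix with error at most $\delta_++\eta'$. Since $\delta_+\le\|A\|_\fro$, its entries are at most $2\|A\|_\fro+1$. Translate its points so that $\min_ix_i=-\max_jy_j$. Then $x_i\ge\lambda$ and $y_j\le-\lambda$.

Replace $x_i$ by $\min(x_i,U)$ and $y_j$ by $\max(y_j,-U)$. Each affected entry lies in $(0,1/U]$ before and after, so the matrix changes by at most $n/U\le\eta'$ in the Frobenius norm. Finally, rounding the points to $\mathcal G$ changes each entry by at most $(2/q)/(2\lambda)^2\le\eta'/n$.
\end{proof}

The numbers $\pm\theta_t$ divide the range of each of the $2n$ coordinates into $J$ closed intervals, which we number from left to right. For $\iota\in\{1,\dots,J\}^{2n}$, let $\mathcal G_\iota$ be the set of points of $\mathcal G$ in the corresponding box, and define
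\begin{equation}\label{eq:Phi}
   \Phi(\iota)=\min_{(x,y)\in\mathcal G_\iota}F(x,y).
\end{equation}

\begin{lemma}\label{lem:min}
The function $\Phi$ is submodular, and a minimizer in \eqref{eq:Phi} can be computed in polynomial time.
\end{lemma}

\begin{proof}
If $z\in\mathcal G_\iota$ and $z'\in\mathcal G_{\iota'}$, then $z\vee z'\in\mathcal G_{\iota\vee\iota'}$ and $z\wedge z'\in\mathcal G_{\iota\wedge\iota'}$. Taking for $z,z'$ the two minimizers and using Lemma~\ref{lem:surrogate} gives the first claim.

On a box, each truncation in the definition of $F$ is either linear or constant. So each term of $F$ is a convex function of one of $x_i-y_j$, $x_i$, $y_j$. Introduce the variables $d_{ij}=x_i-y_j$ and multiply all variables by $q$. Apart from integer bounds, the constraint matrix consists of the incidence matrix of a directed graph, with one row for each arc, next to an identity matrix. It is totally unimodular, so (A) applies.
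\end{proof}

The resulting procedure is Algorithm~\ref{alg:sep}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Recovery of separated Cauchy points}\label{alg:sep}
\KwIn{Matrix $A\in\mathbb Q^{n\times n}$, tolerance $\eta\in(0,1]$}
\KwOut{Separated Cauchy points $x,y$}
\BlankLine
\For{$e\in\{1,-1\}$}{
Form $F$, $\mathcal G$ and $\Phi$ for the matrix $eA$\;
Find a minimizer $\iota$ of $\Phi$ by (B), evaluating $\Phi$ by (A)\;
Find a minimizer $(x,y)$ of $F$ on $\mathcal G_\iota$ and record $(ex,ey)$\;
}
Return the recorded points with the smaller Frobenius error\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The values of $F$ on $\mathcal G$ are rational numbers of polynomial bit length. By Lemma~\ref{lem:min} and (B), Algorithm~\ref{alg:sep} runs in polynomial time and finds a minimizer of $F$ on $\mathcal G$ for each sign. By Lemmas~\ref{lem:surrogate} and~\ref{lem:grid}, its error is at most
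$$
   \sqrt3\,(\delta_++3\eta')\le\sqrt3\,\delta_++\eta ,
$$
where $\delta_+$ refers to $eA$. The smaller of the two values of $\delta_+$ is $\delta_\sepa(A)$.
\end{proof}

We make no claim that Algorithm~\ref{alg:sep} is competitive in speed with the methods of \cite{BFM,LL}. It does provide, for separated points, the kind of stability that Corollary~\ref{cor:recovery} rules out in general.

\begin{corollary}
Let $A=C+E$ be a rational matrix, where $C$ is a Cauchy matrix with separated points and $E$ is arbitrary. The output of Algorithm~\ref{alg:sep} satisfies
$$
   \|\cau(x,y)-C\|_\fro\le(1+\sqrt3)\|E\|_\fro+\eta .
$$
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:sep}, the bound $\delta_\sepa(A)\le\|E\|_\fro$, and the triangle inequality.
\end{proof}

\appendix
\section{Two combinatorial lemmas}

Lemma~\ref{lem:ham} is a gap version of the textbook reduction from satisfiability to Hamiltonian paths \cite{Sipser}. Closely related statements appear in \cite{Goldreich,KMR}; we include a proof of the form needed here. We start from the following result \cite[Prop.~2.1.2]{Feige}. Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

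\begin{proof}[Proof of Lemma~\ref{lem:ham}]
Let the formula have $m$ variables, and hence $5m/3$ clauses. For each variable create a \emph{track} of vertices $r_0,\dots,r_{17}$, with arcs in both directions between consecutive ones. Create also vertices $o_0,\dots,o_m$, with arcs from $o_{j-1}$ to both ends of the $j$-th track and from both ends to $o_j$. Finally, create a vertex $c$ for each clause. If the $t$-th occurrence of a variable is in $c$, add to its track the arcs $r_{3t-1}\to c\to r_{3t}$ for a positive occurrence, and $r_{3t}\to c\to r_{3t-1}$ for a negative one. The in-degrees are at most $3$, and there are $k\le22m$ vertices.

A satisfying assignment gives a Hamiltonian path. Traverse the tracks of true variables in increasing order and the others in decreasing order, and visit each clause from one of its true literals.

Conversely, an ordering with $f$ defects splits into $f+1$ directed paths. Call a track \emph{clean} if it contains no endpoint of these paths. At most $2f+2$ tracks are not clean. The vertices $r_1,r_4,\dots,r_{16}$ have only two neighbors each. So, in a clean track, each of them is traversed in increasing or in decreasing direction.

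These directions agree. Otherwise, for some $t$, the vertices $r_{3t-2}$ and $r_{3t+1}$ would be the respective predecessors of $r_{3t-1}$ and $r_{3t}$, or their respective successors. In the first case, $r_{3t-1}$ and $r_{3t}$ would both need the same clause vertex as successor. In the second, they would both need it as predecessor. Either is impossible.

Set a variable to true if and only if its track is clean and traversed in increasing direction. If a clause vertex is entered from a clean increasing track, it is entered from $r_{3t-1}$, since $r_{3t}$ is followed by $r_{3t+1}$. The occurrence is then positive and the clause is satisfied. The decreasing case is symmetric. Thus a violated clause either starts a path or contains a variable whose track is not clean. There are at most $(f+1)+5(2f+2)=11(f+1)$ such clauses.

So if every assignment violates at least $5\varepsilon_0m/3$ clauses, then $f\ge\varepsilon k$ for a suitable constant $\varepsilon>0$ and all large $m$.
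\end{proof}

The second lemma follows from the greedy construction of codes \cite{Gilbert}.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Consider words of length $h$ over an alphabet of size $2^{12}$. There are at most $(2k)^{12}$ of them. The fraction that agree with a given word in at least $h/6$ positions is at most $2^h\,2^{-12h/6}\le1/k$. So we can greedily assign a word to each vertex such that any two words agree in fewer than $h/6$ positions.

Identify $\{1,\dots,T\}$ with the set of all combinations of a position and a letter. Let $X_v$ consist of the $h$ combinations occurring in the word of $v$. Let $Y_{v'}$ be the complement of the union of the sets $X_v$ with $v\to v'$. The claim for arcs is immediate. If $v\to v'$ is not an arc, then $|X_v\cap Y_{v'}|\ge h-3h/6=h/2$.
\end{proof}

\end{document}
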